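# Slowly Vanishing Price Impact in Thin Markets with Nearly Riskless Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the thin market of Anthropelos and Kardaras, with $d$ securities and at least three traders for each, when traders' risk matrices approach possibly singular limits linearly in a parameter $\epsilon$. For every such market, we identify the portfolios whose equilibrium price impact vanishes, and prove that price impacts converge at the exact order $\epsilon^{1/(\ell+1)}$. The integer $\ell\le d$ depends only on the portfolios that each trader regards as riskless in the limit. Four unrestricted traders with different beliefs attain $\ell=d$. We also find the exact condition under which singular risk matrices yield a unique linear equilibrium. As an application, one asset trades on $d$ venues, each with a local trader, linked by two-venue arbitrageurs who bear basis risk of variance $\epsilon$. Price gaps vanish for all valuations of the asset if and only if the network has two edge-disjoint spanning trees. Even then, gaps can be of order $\epsilon^{1/d}$, against $O(\epsilon)$ under price taking.

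## Introduction

### Discussion

Large traders often regard some portfolios as nearly riskless. A market maker may be close to risk neutral, a fund may use a factor model with little residual variance, and an arbitrageur may hold opposite positions in two listings of one asset. A price taker has very elastic demand for such a portfolio. A strategic trader need not, since the slope of the submitted demand is limited by the liquidity that others provide.

Anthropelos and Kardaras (2018), henceforth AK, prove that a thin market with heterogeneous beliefs and restricted participation has a unique linear equilibrium. They require three traders for each security and nonsingular risk matrices. They also treat one singular limit, in which a single trader becomes risk neutral (their Proposition 1.6). There, demand slopes stay bounded and converge to a solution of the limiting equations.

We ask how far these results extend when any number of traders regard arbitrary sets of portfolios as nearly riskless. Demand slopes may then diverge, and the questions are which price impacts disappear and how fast.

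### Contributions

We keep the three-trader assumption and give trader $i$ the risk matrix $A_i+\epsilon D_i$. On the trader's admissible portfolios, $A_i$ is nonnegative definite with null space $N_i$, and $D_i$ is positive definite. The answers are determined by the function
$$\rho(V)=\sum_i\dim(N_i\cap V)-2\dim V$$
on subspaces of portfolios.

Theorem 1.4 locates the boundary of AK's existence and uniqueness theorem. The market with $\epsilon=0$ has exactly one equilibrium if and only if $\rho(V)<0$ for all $V\ne0$.

Our main result, Theorem 1.5, holds on both sides of this boundary. As $\epsilon\downarrow0$, price impact vanishes exactly on the largest maximiser of $\rho$. The distance of each price impact matrix from its limit is bounded above and below by constant multiples of $\epsilon^{1/(\ell+1)}$, where $\ell\le d$ is read from the family of maximisers.

Either of the two features of AK's model can make convergence slow. Under full participation, four traders with equal risk tolerance and different beliefs attain the worst possible order $\epsilon^{1/(d+1)}$ (Proposition 2.1). Under common beliefs, restrictions to one or two venues produce price gaps of order $\epsilon^{1/d}$ (Theorem 2.2). The latter theorem also characterises the pairs of venues at which the law of one price holds in the limit.

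### Connections with existing literature

The equilibrium concept comes from Kyle (1989), Rostek and Weretka (2015) and Malamud and Rostek (2017). The last of these allows one asset to trade on several exchanges, under common beliefs. Our network result concerns the limit of the unique equilibria with small basis risk. Bizzarri (2026) proves uniqueness through a concave potential in a production network where each firm chooses one slope. Rahi and Zigrand (2025) study networks of arbitrageurs in a different model of segmented markets. We know of no earlier determination of the vanishing-risk limit, or of its rate, for general null spaces.

Our tools have precedents outside finance. Dimension counts like $\rho$ and the determinant estimate in Lemma A.3 come from the theory of Brascamp–Lieb inequalities (Bennett, Carbery, Christ and Tao, 2008). Lemma A.2 is a standard property of semistable quiver representations; see Chindris and Derksen (2019) for the link between the two subjects. In that language $\ell$ is a Loewy length. We prove both lemmas for completeness.

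The closest precedent for the rate is Krüger and Renfrew (2021). They obtain fractional exponents for the vector Dyson equation from the longest chain in a pattern of zeros. Here the unknowns are noncommuting matrices, and there may be infinitely many maximising subspaces. Haiden, Katzarkov, Kontsevich and Pandit (2017) use related lattices to describe the asymptotics of gradient flows of metrics.

### Structure of the paper

Section 1 presents the model and the two general theorems. Section 2 gives the extremal example and the network application, and Section 3 concludes. Proofs are collected in Appendix A.

## 1. Equilibrium Price Impact with Vanishing Risk

### 1.1. Traders, securities and notation

Let $I$ and $K$ be finite sets of traders and securities. Put $d=|K|$ and $\mathcal X=\mathbb R^K$, with standard basis $(e_k)$. Trader $i$ may trade the securities in $K_i\subseteq K$. These span a subspace $\mathcal X_i$, with orthogonal projection $\pi_i$. Throughout, **every security is available to at least three traders**. Equivalently, $\sum_i\pi_i\succeq3$, where $\succeq$ is the semidefinite order and scalars stand for multiples of the identity.

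For a symmetric matrix $M$, write $M[u]=\langle u,Mu\rangle$. For $M\succeq0$ and a subspace $E$, put $\|M\|_E=\max\{M[u]:u\in E,\ |u|\le1\}$. If $M$ is positive definite on $E$, let $M^{-E}$ be the inverse of its compression to $E$, extended by zero. Then
$$M^{-E}[p]=\max_{u\in E}\big(2\langle p,u\rangle-M[u]\big),\tag{1.1}$$
so $M^{-E}$ increases with $E$ and decreases with $M$.

### 1.2. Preferences and equilibrium

Trader $i$ values a position $q\in\mathcal X_i$ at $\langle g_i,q\rangle-\frac12A_i[q]$, where $g_i\in\mathcal X_i$. The *risk matrix* $A_i\succeq0$ is supported on $K_i\times K_i$. In the CARA-normal model, it is the trader's subjective covariance matrix divided by the risk tolerance $\delta_i$.

**Definition 1.1.** A *Nash equilibrium* is a family of symmetric matrices $X_i$, supported on $K_i\times K_i$ and positive definite on $\mathcal X_i$, such that
$$X_i=(A_i+\Lambda_i)^{-\mathcal X_i},\qquad \Lambda_i=\Big(\sum_{j\ne i}X_j\Big)^{-1},\qquad i\in I.\tag{1.2}$$
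The matrix $\Lambda_i$ is the *price impact* of trader $i$, who submits the demand $X_i(g_i-p)$. The clearing price is
$$p=\Gamma\sum_iX_ig_i,\qquad\text{where }\Gamma=\Big(\sum_iX_i\Big)^{-1}.$$

This is AK's definition, with singular $A_i$ allowed. We use the following result of theirs.

**Theorem 1.2** (AK, Theorem 1.5 and Lemma A.9). *If every $A_i$ is positive definite on $\mathcal X_i$, there is exactly one Nash equilibrium. On this class of markets, each $X_i$ is nonincreasing in $(A_j;\,j\in I)$, in the semidefinite order.*

### 1.3. Riskless portfolios

Let $N_i=\{u\in\mathcal X_i:A_i[u]=0\}$. For a subspace $V\subseteq\mathcal X$, set
$$\rho(V)=\sum_{i\in I}\dim(N_i\cap V)-2\dim V.$$
The coefficient $2$ reflects the fact that, in equilibrium, a trader supplies exactly half of the aggregate demand slope along a portfolio that the trader regards as riskless; see (A.4).

Since $N_i\cap(U+W)\supseteq(N_i\cap U)+(N_i\cap W)$, we have
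$$\rho(U+W)+\rho(U\cap W)\ge\rho(U)+\rho(W).\tag{1.3}$$
The family $\mathcal M$ of maximisers of $\rho$ is therefore closed under sums and intersections. Let $V_-$ be its smallest member and $V_+$ its largest.

**Definition 1.3.** For $U\in\mathcal M\setminus\{V_-\}$, let $U'\in\mathcal M$ be the intersection of the maximal elements of $\{W\in\mathcal M:W\subsetneq U\}$. Repeating this operation from $V_+$ gives a chain
$$V_-=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_\ell=V_+,\qquad U_{k-1}=U_k'.$$
We call $\ell\in\{0,\dots,d\}$ the *height* of the market.

### 1.4. Singular markets and the exact rate

**Theorem 1.4.** *The market with risk matrices $(A_i)$ has exactly one Nash equilibrium if and only if $\rho(V)<0$ for all $V\ne0$, that is, $V_+=0$. Otherwise, it has either no equilibrium or a continuum of them.*

If only one trader has a singular risk matrix, then $\rho(V)\le-\dim V$. In particular, the limiting system in AK's Proposition 1.6 has a unique solution.

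Now fix symmetric matrices $D_i$, supported on $K_i\times K_i$ and positive definite on $\mathcal X_i$, and put
$$A_i^\epsilon=A_i+\epsilon D_i,\qquad 0<\epsilon\le1.$$
A superscript $\epsilon$ marks the quantities of the corresponding unique equilibrium. By Theorem 1.2, $\Lambda_i^\epsilon$ and $\Gamma^\epsilon$ decrease to limits $\Lambda_i^0$ and $\Gamma^0$ as $\epsilon\downarrow0$.

We write $x\lesssim y$ if $x\le Cy$ for all small $\epsilon$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on the market, but not on $\epsilon$.

**Theorem 1.5.** *In every market as above, and for every $i\in I$,*
$$\ker\Lambda_i^0=V_+\qquad\text{and}\qquad\|\Lambda_i^\epsilon-\Lambda_i^0\|\asymp\epsilon^{1/(\ell+1)}.$$
*If $V_+\ne0$, then also $\|\Lambda_i^\epsilon\|_{V_+}\asymp\epsilon^{1/(\ell+1)}$.*

For instance, take one security and $n$ traders who become risk neutral, so that $\rho(\mathbb R)=n-2$. Price impact persists when $n\le1$, has order $\sqrt\epsilon$ when $n=2$, and has order $\epsilon$ when $n\ge3$. With several securities, copies of the borderline case $n=2$ can be nested, and each further layer slows convergence.

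## 2. Slow Convergence & the Law of One Price

Suppose that participation is full, risk tolerances are fixed, and traders share one covariance matrix. Then all $N_i$ equal one subspace, which is the only maximiser of $\rho$, so $\ell=0$. We now drop common beliefs and full participation in turn.

### 2.1. Four traders with different beliefs

Let $K=\{1,\dots,d\}$, and define $J$ by $Je_1=0$ and $Je_k=e_{k-1}$ for $k\ge2$. Set
$$N_1=\operatorname{span}\{e_k:k\text{ odd}\},\qquad N_2=\operatorname{span}\{e_k:k\text{ even}\},$$
$$N_3=(1-J)N_1,\qquad N_4=(1-J)N_2.$$
There are four unrestricted traders with unit risk tolerance. Trader $i$ has covariance matrix $A_i+\epsilon$, where $A_i$ is the orthogonal projection onto $N_i^\perp$.

**Proposition 2.1.** *This market has $V_+=\mathcal X$ and $\ell=d$. For every trader $i$ and $1\le k\le d$,*
$$\|\Lambda_i^\epsilon\|_{\operatorname{span}(e_1,\dots,e_k)}\asymp\epsilon^{1-k/(d+1)}.$$
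*In particular, $\|\Lambda_i^\epsilon\|\asymp\epsilon^{1/(d+1)}$.*

Thus $1/(d+1)$ is the best exponent valid for all markets with $d$ securities. If these four traders were price takers, the inverse of their aggregate demand slope would be $O(\epsilon)$, because $N_1+N_2=\mathcal X$.

### 2.2. One asset on several venues

Interpret $K$ as a set of $d\ge2$ venues. The security at venue $k$ pays $S+\sqrt\epsilon\,\xi_k$, where all traders agree that $S$ and the $\xi_k$ are independent Gaussian variables of unit variance. With $\mathbf 1=\sum_ke_k$,
$$A_i^\epsilon=\delta_i^{-1}\pi_i(\mathbf 1\mathbf 1^\top+\epsilon)\pi_i.$$
Each trader is either *local*, with $|K_i|=1$, or an *arbitrageur*, with $|K_i|=2$. Every venue has at least three traders, at least one of them local. The arbitrageurs are the edges of a multigraph $\mathcal G$ on $K$.

Each trader values the asset equally across venues: $g_i=\theta_i\pi_i\mathbf 1$ with $\theta_i\in\mathbb R$. For distinct venues $k$ and $m$, define
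$$\operatorname{gap}^\epsilon(k,m)=\max_{\theta\in[-1,1]^I}|p_k^\epsilon-p_m^\epsilon|.$$

**Theorem 2.2.** *In this setting:*

1. *If $k$ and $m$ lie in a subgraph of $\mathcal G$ that has two edge-disjoint spanning trees, then $\operatorname{gap}^\epsilon(k,m)\to0$. Otherwise, this gap is bounded away from zero.*
2. *If $\mathcal G$ has two edge-disjoint spanning trees, then $\ell\le d-1$ and the largest gap is $\asymp\epsilon^{1/(\ell+1)}$. In this case, $\ell=0$ if and only if $\mathcal G$ still has two such trees after any one edge is deleted.*
3. *Let $K=\{0,\dots,d-1\}$, with one arbitrageur on $\{0,k\}$ and another on $\{k-1,k\}$ for each $k\ge1$. Then the largest gap is $\asymp\epsilon^{1/d}$.*

Many alternative routes between two venues do not suffice to equalise their prices. Join two hubs by any number of internally disjoint two-edge paths. Every subgraph with $n\ge2$ vertices has fewer than $2(n-1)$ edges, so every gap persists. The same holds for a cycle of at least three venues.

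**Remark 2.3** (Competitive equilibrium). Price takers submit the slopes $B_i=(A_i^\epsilon)^{-\mathcal X_i}$. Here $\sum_iB_i=L/\epsilon+R^\epsilon$, where $L$ is a weighted Laplacian of $\mathcal G$ and $R^\epsilon$ is bounded and uniformly positive definite. The vector $\sum_iB_ig_i$ is bounded. Hence the competitive price $p$ is bounded and $Lp=O(\epsilon)$. All competitive gaps are therefore $O(\epsilon)$ whenever $\mathcal G$ is connected.

## 3. Concluding Remarks

One dimension count determines when AK's theorem extends to singular risk matrices, which price impacts vanish when it does not, and the order of convergence. The order can be as slow as $\epsilon^{1/(d+1)}$. Treating nearly riskless portfolios as riskless can therefore cause an error in price impact that is much larger than the neglected risk.

The results concern linear equilibria of a fixed market, along perturbations $A_i+\epsilon D_i$. We have not determined the leading constants, or their dependence on the numbers of traders and securities.

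## Appendix A. Proofs

### A.1. Properties of equilibria

Suppose that subspaces $E_j$ span a Euclidean space and $R_j$ is positive definite on $E_j$. With $Y=\sum_jR_j^{-E_j}$, Lagrange multipliers give
$$\min\Big\{\sum_jR_j[q_j]:q_j\in E_j,\ \sum_jq_j=q\Big\}=Y^{-1}[q],\tag{A.1}$$
attained at $q_j=R_j^{-E_j}Y^{-1}q$. Every Nash equilibrium thus satisfies
$$\Lambda_i[q]=\min\Big\{\sum_{j\ne i}(A_j+\Lambda_j)[q_j]:q_j\in\mathcal X_j,\ \sum_{j\ne i}q_j=q\Big\}.\tag{A.2}$$
The same formula, with sums over all $j$, gives $\Gamma[q]$.

Apply these formulas to $(A_j^\epsilon)$ and take the infimum over $\epsilon$. By monotonicity, they also hold for $(A_j)$, $(\Lambda_j^0)$ and $\Gamma^0$. The minima are still attained, since a nonnegative quadratic function on an affine space attains its infimum.

**Lemma A.1.** *In every Nash equilibrium, $\Gamma\preceq\Lambda_i\preceq2\Gamma$ and*
$$(A_i+2\Gamma)^{-\mathcal X_i}\preceq X_i\preceq(A_i/2+2\Gamma)^{-\mathcal X_i}.\tag{A.3}$$
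*Moreover,*
$$\Lambda_iu=2\Gamma u\quad\text{and}\quad X_i\Gamma u=u/2\qquad\text{for }u\in N_i.\tag{A.4}$$

*Proof.* The matrices $\Gamma^{-\mathcal X_i}$ and $\Lambda_i^{-\mathcal X_i}$ are the Schur complements of $\Gamma^{-1}$ and $\Lambda_i^{-1}$ on the $K_i$ block. Since $\Gamma^{-1}-\Lambda_i^{-1}=X_i$ is supported on this block,
$$\Gamma^{-\mathcal X_i}=(A_i+\Lambda_i)^{-\mathcal X_i}+\Lambda_i^{-\mathcal X_i}.$$
Choose a basis of $\mathcal X_i$ that diagonalises the forms $A_i$ and $\Lambda_i$. It then diagonalises $\Gamma$ on $\mathcal X_i$, and corresponding entries satisfy $1/\gamma=1/(a+\lambda)+1/\lambda$. Hence $\lambda\le2\gamma\le\lambda+a/2$, which gives
$$a/2+2\gamma\le a+\lambda\le a+2\gamma.$$
This proves (A.3). In particular $X_i\preceq\frac12\Gamma^{-1}$, so $\frac12\Gamma^{-1}\preceq\Lambda_i^{-1}\preceq\Gamma^{-1}$.

For $u\in N_i$, equation (1.2) gives $X_i\Lambda_iu=u$. Thus $\Gamma^{-1}\Lambda_iu=2u$, and (A.4) follows. ∎

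Write $P_W$ for the projection onto a subspace $W$ that is orthogonal for the inner product $\Gamma$. If $0\preceq H\preceq\Gamma$, then
$$\sum_i\operatorname{tr}(HX_i)=\operatorname{tr}(H\Gamma^{-1})\le\operatorname{rank}H.\tag{A.5}$$
Equality holds when $H=\Gamma P$ for a $\Gamma$-orthogonal projection $P$.

### A.2. Configurations of subspaces

A *configuration* is a Euclidean space $E$ with subspaces $(E_i;\,i\in I)$. For $W\subseteq E$, put $\rho_E(W)=\sum_i\dim(E_i\cap W)-2\dim W$. Call $E\ne0$ *simple* if $\rho_E(E)=0$ and $\rho_E(W)<0$ for $0\ne W\ne E$.

Subspaces inherit a configuration by intersection, and quotients by taking images. We start from $\mathcal X$ with the subspaces $N_i$. For $W\subseteq V\subseteq U\subseteq\mathcal X$, we then have
$$\rho_{U/W}(V/W)=\rho(V)-\rho(W).$$
In particular, if $W\subsetneq U$ belong to $\mathcal M$ and no member of $\mathcal M$ lies strictly between them, then $U/W$ is simple.

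**Lemma A.2.** *Let $U\in\mathcal M\setminus\{V_-\}$.*

1. *The configuration $U/U'$ is a direct sum, not necessarily orthogonal, of simple configurations.*
2. *If $E$ is simple and $f:U\to E$ is linear with $f(N_i\cap U)\subseteq E_i$ for all $i$, then $f$ vanishes on $U'$.*

*Proof.* (1) Write $U'=W_1\cap\dots\cap W_r$, using as few of the maximal elements in Definition 1.3 as possible. For $a\ge2$, maximality gives $(W_1\cap\dots\cap W_{a-1})+W_a=U$. By counting dimensions, the injection $U/U'\to\bigoplus_aU/W_a$ is bijective. It maps the $i$th subspace into the $i$th subspace. On each side, the dimensions of these subspaces sum to $2\dim(U/U')$, so all the inclusions are equalities.

(2) For $W\in\mathcal M$ with $W\subseteq U$,
$$0\le\rho(W)-\rho(W\cap\ker f)=\sum_i\dim f(N_i\cap W)-2\dim f(W)\le\rho_E(f(W))\le0.$$
Thus $f(W)$ is $0$ or $E$, and the choice $W=U$ shows that $\ker f\in\mathcal M$. Any such $W$ that strictly contains $\ker f$ has $f(W)=E$, and so equals $U$. Therefore $\ker f$ is either $U$ or one of the maximal elements defining $U'$. ∎

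For a positive definite form $\Theta$ on $E$ and $s\ge0$, define
$$\phi_{E,s}(\Theta)=\sum_i\log\det\big((s+\Theta)|_{E_i}\big)-2\log\det\Theta.$$
Determinants are Gram determinants in fixed bases, and empty determinants equal one. Changing bases adds a constant to $\phi_{E,s}$. If $\rho_E(E)=0$, then $\phi_{E,0}$ is invariant under scaling of $\Theta$.

For $W\subseteq E$, let $\Theta/W$ be the quotient form $u+W\mapsto\min_{w\in W}\Theta[u+w]$. Use bases of $E$ and $E_i$ that extend bases of $W$ and $E_i\cap W$, and the induced bases of the quotients. Then
$$\phi_{E,s}(\Theta)\ge\phi_{W,s}(\Theta|_W)+\phi_{E/W,0}(\Theta/W).\tag{A.6}$$
Indeed, a Gram determinant is the product of those of a restriction and the corresponding quotient, and the quotient of $(s+\Theta)|_{E_i}$ by $E_i\cap W$ dominates $\Theta/W$.

**Lemma A.3.** *If $E$ is a direct sum of simple configurations, then $\phi_{E,0}$ attains its infimum. The function $\phi_{V_-,1}$ also attains its infimum.*

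*Proof.* Let $n=\dim E\ge1$, and suppose that $\rho_E(W)<\rho_E(E)$ whenever $0\ne W\ne E$. We first show that, if $\Theta$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, then
$$\phi_{E,0}(\Theta)\ge\rho_E(E)\log\lambda_1+\log(\lambda_n/\lambda_1)-C.\tag{A.7}$$

Fix an orthonormal basis $(w_j)$. Put $W_j=\operatorname{span}(w_1,\dots,w_j)$ and $J_i=\{j:E_i\cap W_j\ne E_i\cap W_{j-1}\}$. By triangularity, the functionals $\langle w_j,\cdot\rangle$ with $j\in J_i$ form a basis of the dual of $E_i$. The corresponding minor stays bounded away from zero for nearby orthonormal bases.

If the ordered eigenbasis of $\Theta$ is near $(w_j)$, the Cauchy–Binet formula therefore gives $\det(\Theta|_{E_i})\ge c\prod_{j\in J_i}\lambda_j$ with $c>0$. Summation by parts yields
$$\phi_{E,0}(\Theta)\ge\rho_E(E)\log\lambda_1+\sum_{j=1}^{n-1}\big(\rho_E(E)-\rho_E(W_j)\big)\log\frac{\lambda_{j+1}}{\lambda_j}-C.$$
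Each coefficient in the sum is at least one. Compactness of the orthogonal group gives (A.7).

For simple $E$, attainment follows from (A.7) and scale invariance. For direct sums it follows from (A.6), which is an equality for block-diagonal forms when $s=0$.

If $E=V_-\ne0$, then (A.7) applies with $\rho_E(E)\ge1$. Hence
$$\phi_{E,1}(\Theta)=\phi_{E,0}(1+\Theta)+2\sum_j\log(1+1/\lambda_j)\ge\log(1+\lambda_n)+2\log(1+1/\lambda_1)-C,$$
and the sublevel sets are compact. ∎

### A.3. An upper bound on $V_+$

From now on, put
$$\tau=\epsilon^{1/(\ell+1)},\qquad Z_i=N_i\cap V_+.$$
Except in §A.5, we abbreviate $\Gamma^\epsilon$ and $X_i^\epsilon$ to $\Gamma$ and $X_i$.

**Lemma A.4.** *It holds that $\|\Gamma\|_{V_+}\lesssim\tau$.*

*Proof.* Assume $V_+\ne0$. Choose $b>0$ such that
$$A_i^\epsilon[z+w]\le2b\epsilon|z|^2+2b|w|^2\qquad(z\in N_i,\ w\in\mathcal X_i,\ \epsilon\le1),$$
and put $s=b\epsilon$. The function $\phi_{V_+,s}(\Theta)+\operatorname{tr}\Theta/(10b)$ has compact sublevel sets, because $s>0$. Let $\Theta$ be a minimiser. The first-order condition is
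$$\sum_i(2s+2\Theta)^{-Z_i}+\frac{\pi_+}{20b}=\Theta^{-V_+},$$
where $\pi_+$ is the Euclidean projection onto $V_+$.

*Step 1: $\Gamma\preceq\Theta$ on $V_+$.* Put $\Xi=(\Theta^{-V_+}+1/(5b))^{-1}$. By (A.1), $\Xi[z+w]\le\Theta[z]+5b|w|^2$ for $z\in V_+$ and $w\in\mathcal X$. Thus, for $z\in Z_i$ and $w\in\mathcal X_i$,
$$(A_i^\epsilon+2\Xi)[z+w]\le(2s+2\Theta)[z]+12b|w|^2.$$
Using (1.1) and $\sum_i\pi_i\succeq3$, we obtain
$$\sum_i(A_i^\epsilon+2\Xi)^{-\mathcal X_i}\succeq\sum_i(2s+2\Theta)^{-Z_i}+\frac1{4b}\succeq\Xi^{-1}.$$

Let $\lambda$ be the least number with $\Gamma\preceq\lambda\Xi$, and suppose that $\lambda>1$. Since $A_i^\epsilon$ is positive definite on $\mathcal X_i$, there is $\lambda'<\lambda$ such that $A_i^\epsilon+2\Gamma\preceq\lambda'(A_i^\epsilon+2\Xi)$ on $\mathcal X_i$ for all $i$. Then (A.3) gives $\Gamma^{-1}\succeq\Xi^{-1}/\lambda'$, a contradiction. Hence $\Gamma\preceq\Xi$, and $\Xi\preceq\Theta$ on $V_+$.

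*Step 2: $\operatorname{tr}\Theta\lesssim\tau$.* Put $L_0=V_-$. For $k\ge1$, identify $U_k/U_{k-1}$ with $L_k=U_k\cap U_{k-1}^\perp$. Use bases of $V_+$ and of each $Z_i$ adapted to the chain $(U_k)$.

By Lemmas A.2 and A.3, there are minimisers $\Theta_0$ of $\phi_{L_0,1}$ and $\Theta_k$ of $\phi_{L_k,0}$ for $k\ge1$. By scaling, $s\Theta_0$ minimises $\phi_{L_0,s}$. Iterating (A.6) gives
$$\phi_{V_+,s}\ge\mu:=\phi_{L_0,s}(s\Theta_0)+\sum_{k=1}^\ell\phi_{L_k,0}(\Theta_k).$$

Set $t=s^{1/(\ell+1)}$ and $\widehat\Theta=\bigoplus_{k=0}^\ell t^{\ell+1-k}\Theta_k$. Let $z$ lie in the span of the basis vectors of $Z_i$ added at level $k\ge1$, and let $\bar z$ be its component in $L_k$. Then $|z|\lesssim|\bar z|$, so
$$(s+\widehat\Theta)[z]\le(1+O(t))\,t^{\ell+1-k}\Theta_k[\bar z].$$
The determinant of a positive definite matrix is at most the product of those of its diagonal blocks. With the scale invariance of $\phi_{L_k,0}$, this gives $\phi_{V_+,s}(\widehat\Theta)\le\mu+O(t)$. Also $\operatorname{tr}\widehat\Theta=O(t)$. Minimality of $\Theta$ now implies $\mu+\operatorname{tr}\Theta/(10b)\le\mu+O(t)$. ∎

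### A.4. The kernel of the limit

Put $Z=\ker\Gamma^0$. Lemma A.1 gives $\ker\Lambda_i^0=Z$ for all $i$, and Lemma A.4 gives $V_+\subseteq Z$. Define
$$\eta=\epsilon+\|\Gamma-\Gamma^0\|,\qquad M_i=A_i^\epsilon/2+2\Gamma,$$
and note that $\eta\to0$.

**Lemma A.5.** *It holds that $Z=V_+$. Furthermore, fix $W\in\mathcal M$, and let $Q_i^W$ be the $M_i$-orthogonal projection of $Z_i$ onto $N_i\cap W$. Then, uniformly in $z\in Z_i$, the vector $u=z-Q_i^Wz$ satisfies*
$$\epsilon|u|^2+\Gamma[P_Wu]\lesssim\eta\,\Gamma[z-P_Wz].\tag{A.8}$$

*Proof.* Since $W\subseteq V_+\subseteq Z$, the operator $P_Z-P_W$ is a $\Gamma$-orthogonal projection. Put $H=\Gamma(P_Z-P_W)$. For every $x\in\mathcal X$,
$$H[x]\le\Gamma[x]-\Gamma[x-P_Zx]\le\Gamma[x]-\Gamma^0[x-P_Zx]=(\Gamma-\Gamma^0)[x].$$
Write $M_i=M_i^0+\Delta$, where $M_i^0=A_i/2+2\Gamma^0$. Then $H\preceq\Delta$ and $\|\Delta\|\lesssim\eta$, and the null space of $M_i^0$ in $\mathcal X_i$ is $N_i\cap Z$.

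Let $F_i$ be the $M_i$-orthogonal complement of $N_i\cap Z$ in $\mathcal X_i$. Each $x\in F_i$ is also $\Delta$-orthogonal to $N_i\cap Z$. Therefore
$$H[x]\le\Delta[x]\lesssim\eta\operatorname{dist}(x,N_i\cap Z)^2\lesssim\eta M_i^0[x]\le\eta M_i[x].$$
Since $M_i^{-\mathcal X_i}=M_i^{-(N_i\cap Z)}+M_i^{-F_i}$, relations (A.3) and (A.5) give
$$\dim Z-\dim W\le\sum_i\operatorname{tr}\big(HM_i^{-(N_i\cap Z)}\big)+O(\eta).\tag{A.9}$$

The $i$th trace is the sum of the eigenvalues of $H$ relative to $M_i$ on $N_i\cap Z$. These lie in $[0,1/2]$, and exactly $\dim(N_i\cap Z)-\dim(N_i\cap W)$ of them are nonzero. Letting $\epsilon\to0$ in (A.9) yields $\rho(W)\le\rho(Z)$. Thus $Z\in\mathcal M$, and so $Z=V_+$.

Now $\rho(W)=\rho(Z)$, so there are $2(\dim Z-\dim W)$ nonzero eigenvalues in total. By (A.9), each is at least $1/2-O(\eta)$. Their eigenvectors span the $M_i$-orthogonal complement of $N_i\cap W$ in $Z_i$, which contains $u$. Hence $M_i[u]\le(2+O(\eta))H[u]$. Inequality (A.8) follows from
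$$M_i[u]=\tfrac\epsilon2D_i[u]+2\Gamma[P_Wu]+2H[u],\qquad H[u]=\Gamma[z-P_Wz].\qquad∎$$

### A.5. The limiting market and the proof of Theorem 1.4

Let $\zeta$ be the Euclidean projection onto $\mathcal Y=V_+^\perp$, and put $\mathcal Y_i=\zeta\mathcal X_i$. On $\mathcal Y_i$, define
$$\bar A_i[y]=\min\{A_i[u]:u\in\mathcal X_i,\ \zeta u=y\}.$$
This form has null space $\zeta N_i$. The configuration $(\mathcal Y;\zeta N_i)$ is $\mathcal X/V_+$, so $\rho_{\mathcal Y}$ is negative on nonzero subspaces.

Minimise the limiting version of (A.2) over $q\in y+V_+$, and apply (A.1) in $\mathcal Y$. This shows that the forms $\Lambda_i=\Lambda_i^0$, which are positive definite on $\mathcal Y$, solve
$$Y_i=(\bar A_i+\Lambda_i)^{-\mathcal Y_i},\qquad\Lambda_i=\Big(\sum_{j\ne i}Y_j\Big)^{-\mathcal Y}.\tag{A.10}$$
For any positive definite solution of (A.10), put $T_{ji}=Y_j\Lambda_i$. By (A.1), for $y\in\mathcal Y$,
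$$\sum_{j\ne i}T_{ji}y=y,\qquad\Lambda_i[y]=\sum_{j\ne i}(\bar A_j+\Lambda_j)[T_{ji}y].\tag{A.11}$$

**Lemma A.6.** *Fix such a solution. If symmetric forms $\Delta_i$ on $\mathcal Y$ satisfy $\Delta_i[y]\le\sum_{j\ne i}\Delta_j[T_{ji}y]$ for all $i$ and $y$, then every $\Delta_i\preceq0$.*

*Proof.* Suppose not. Let $t>0$ be the least number such that $\Psi_i=t\Lambda_i-\Delta_i\succeq0$ for all $i$. Some $\Psi_i$ is singular, and (A.11) gives
$$\Psi_i[y]\ge\sum_{j\ne i}(t\bar A_j+\Psi_j)[T_{ji}y].$$
Put $F_j=\zeta N_j\cap\ker\Psi_j$. Then $T_{ji}$ maps $\ker\Psi_i$ into $F_j$ for $j\ne i$. By the first identity in (A.11), $F=\sum_jF_j$ is nonzero.

Let $Y=\sum_jY_j$ and $\Pi_j=2Y_jY^{-1}$, as operators on $\mathcal Y$. For $y\in F_i$, the argument for (A.4) gives $\Lambda_iy=2Y^{-1}y$ and $\Pi_iy=y$. Hence also $\Pi_jy=T_{ji}y\in F_j$ for $j\ne i$.

Thus $\Pi_j$ restricts to a projection of $F$ onto $F_j$. Since $\sum_j\Pi_j=2$, taking traces on $F$ gives $\sum_j\dim F_j=2\dim F$. This contradicts $\rho_{\mathcal Y}(F)<0$. ∎

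*Proof of Theorem 1.4.* If $V_+=0$, then (A.10) is (1.2), so an equilibrium exists. Let $(\Lambda_i)$ and $(\Lambda_i')$ be the price impacts of two equilibria. Insert the minimisers $T_{ji}y$ of the first into (A.2) for the second. The differences $\Lambda_i'-\Lambda_i$ then satisfy the hypothesis of Lemma A.6, so $\Lambda_i'\preceq\Lambda_i$. Symmetry gives uniqueness.

Conversely, suppose that an equilibrium exists and $\rho(V)\ge0$ for some $V\ne0$. The operators $S_i=X_i\Gamma$ are self-adjoint and nonnegative for the inner product $\Gamma$, and they sum to the identity. By (A.4),
$$\dim V=\sum_i\operatorname{tr}(P_VS_iP_V)\ge\frac12\sum_i\dim(N_i\cap V)\ge\dim V.$$
Hence $S_i$ vanishes on the $\Gamma$-orthogonal complement of $N_i\cap V$ in $V$. It follows that $S_iV=N_i\cap V$ and that $S_i$ commutes with $P_V$. Since $S_i$ has range $\mathcal X_i$, we obtain $P_V\mathcal X_i=N_i\cap V$.

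For $r>0$, the map $R=1+(r-1)P_V$ therefore preserves each $\mathcal X_i$ and the form $A_i$ on it. By (1.1), the family $(RX_iR^\top)$ is again an equilibrium. These equilibria are distinct, because $\det\sum_iRX_iR^\top=r^{2\dim V}\det\sum_iX_i$. ∎

### A.6. Proof of Theorem 1.5: the upper bound

Put $\Delta_i^\epsilon=\Lambda_i^\epsilon-\Lambda_i^0\succeq0$ and $\sigma=\max_i\|\Delta_i^\epsilon\|$. Suppose that $\sigma/\tau\to\infty$ along a sequence $\epsilon\to0$. Along a subsequence, $\Delta_i^\epsilon/\sigma\to\Delta_i\succeq0$, and the limits are not all zero. By Lemmas A.1 and A.4, $V_+\subseteq\ker\Delta_i$.

Fix $i$ and $y\in\mathcal Y$, and let $T_{ji}$ correspond to the solution $(\Lambda_i^0)$ of (A.10). For $j\ne i$, choose $q_j\in\mathcal X_j$ with $\zeta q_j=T_{ji}y$ and $A_j[q_j]=\bar A_j[T_{ji}y]$. With $q=\sum_{j\ne i}q_j$, we have $\zeta q=y$, and (A.2) and (A.11) give
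$$\Delta_i^\epsilon[q]\le\sum_{j\ne i}(\epsilon D_j+\Delta_j^\epsilon)[q_j].$$
Divide by $\sigma$ and pass to the limit, using $\epsilon\le\tau$. Lemma A.6 forces all $\Delta_i=0$, a contradiction. Hence $\sigma\lesssim\tau$.

Finally, insert a minimiser for $\Gamma^0[e_k]$ into the variational formula for $\Gamma[e_k]$. This gives $(\Gamma-\Gamma^0)[e_k]\lesssim\epsilon+\sigma$ for each $k$. As $\Gamma-\Gamma^0\succeq0$, we conclude that
$$\eta\lesssim\tau.\tag{A.12}$$

### A.7. Proof of Theorem 1.5: the lower bound

Let $(q_j)$ be the minimiser in (A.2) for $\Lambda_i^\epsilon[q]$. For some constant $c>0$,
$$\Lambda_i^\epsilon[q]\ge\Lambda_i^0[q]+\epsilon\sum_{j\ne i}D_j[q_j]\ge\Lambda_i^0[q]+c\epsilon|q|^2.$$
This settles the case $\ell=0$.

Assume $\ell\ge1$, and fix a maximal chain $V_-=W_0\subsetneq\dots\subsetneq W_r=V_+$ in $\mathcal M$. Each $E^a=W_a/W_{a-1}$ is simple, with subspaces $E_i^a$. Define
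$$G_a=(\Gamma|_{W_a})/W_{a-1},\qquad h_a=\|G_a\|,\qquad f_ax=P_{W_a}x+W_{a-1}\in E^a.$$
These depend on $\epsilon$, while the Euclidean structure of $E^a$ does not. Note that
$$G_a[f_ax]=\Gamma[(P_{W_a}-P_{W_{a-1}})x].\tag{A.13}$$
The next lemma shows that all eigenvalues of $G_a$ have the same order.

**Lemma A.7.** *Uniformly in $x\in E^a$, it holds that $h_a|x|^2\lesssim G_a[x]$.*

*Proof.* Otherwise, along a sequence $\epsilon\to0$, the forms $G_a/h_a$ converge to a form $G$ whose null space $T$ satisfies $0\ne T\ne E^a$. Put $n=\operatorname{rank}G$. Let $\widetilde G_a$ retain the $n$ largest eigenvalues of $G_a$, with the others set to zero. Then $\widetilde G_a/h_a\to G$ too. By (A.13), the form $H[x]=\widetilde G_a[f_ax]$ has rank $n$ and satisfies $0\preceq H\preceq\Gamma$.

Choose a complement $F_i$ of $E_i^a\cap T$ in $E_i^a$. Since $G$ is positive definite on $F_i$, we have $G_a\preceq(1+o(1))\widetilde G_a$ there. Lift $F_i$ to the $M_i$-orthogonal complement of $N_i\cap W_{a-1}$ in $N_i\cap W_a$. For $u$ in this lift, (A.8) with $W=W_{a-1}$ gives
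$$(A_i^\epsilon+2\Gamma)[u]\le(2+O(\eta))G_a[f_au]\le(2+o(1))H[u].$$
By (A.3) and (1.1), $\operatorname{tr}(HX_i)\ge\dim F_i/(2+o(1))$. Hence (A.5) gives $\sum_i\dim F_i\le2n$. But simplicity gives $\sum_i\dim F_i=2n-\rho_{E^a}(T)>2n$. ∎

We now compare successive members of the chain in Definition 1.3. For $1\le k\le\ell$, set
$$\beta_k=\max\{\Gamma[x-P_{V_-}x]:x\in U_k,\ |x|\le1\}.$$
Let $z\in N_i\cap U_k$ with $|z|\le1$, and put $u=z-Q_i^{W_a}z$. Since $f_aQ_i^{W_a}z\in E_i^a$, Lemma A.7, (A.13) and (A.8) give
$$h_a\operatorname{dist}(f_az,E_i^a)^2\lesssim G_a[f_au]\le\Gamma[P_{W_a}u]\lesssim\eta\,\Gamma[z-P_{W_a}z]\le\eta\beta_k.\tag{A.14}$$

On the finite-dimensional space of linear maps $f:U_k\to E^a$, consider the two seminorms
$$\|f|_{U_{k-1}}\|\qquad\text{and}\qquad\max_i\ \max_{z\in N_i\cap U_k,\ |z|\le1}\operatorname{dist}(fz,E_i^a).$$
Neither depends on $\epsilon$. By Lemma A.2(2), the first vanishes whenever the second does. The first is therefore at most a constant multiple of the second, and (A.14) gives $h_a\|f_a|_{U_{k-1}}\|^2\lesssim\eta\beta_k$.

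For $x\in V_+$, equation (A.13) shows that
$$\Gamma[x-P_{V_-}x]=\sum_aG_a[f_ax]\le\sum_ah_a|f_ax|^2.$$
With (A.12), this proves
$$\beta_{k-1}\lesssim\tau\beta_k,\qquad2\le k\le\ell.$$

Since $U_1\supsetneq V_-$ and $\rho(U_1)=\rho(V_-)$, some $N_i\cap U_1$ contains a unit vector $z\notin V_-$. Apply (A.8) with $W=V_-$. As $|u|\ge\operatorname{dist}(z,V_-)>0$, we get $\epsilon\lesssim\tau\beta_1$, that is, $\tau^\ell\lesssim\beta_1$. On the other hand, $\beta_\ell\lesssim\tau$ by Lemma A.4. Together, these inequalities give
$$\beta_k\asymp\tau^{\ell+1-k},\qquad1\le k\le\ell.\tag{A.15}$$
Finally,
$$\tau\lesssim\beta_\ell\le\|\Gamma\|_{V_+}\le\|\Lambda_i^\epsilon\|_{V_+}\le\|\Lambda_i^\epsilon-\Lambda_i^0\|.$$
With §A.4 and §A.6, this completes the proof of Theorem 1.5. ∎

### A.8. Proof of Proposition 2.1

Since $1-J$ is invertible and $J$ reverses parity,
$$\mathcal X=N_1\oplus N_2=N_3\oplus N_4=N_3\oplus N_2=N_4\oplus N_1.$$
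Thus $\rho\le0$. If $\rho(V)=0$, then $V$ is the sum of its intersections with the two summands in each of these four decompositions.

For $x\in V\cap N_1$, the identity $x=(x-Jx)+Jx$ is the decomposition along $N_3\oplus N_2$, so $Jx\in V$. The same holds for $x\in V\cap N_2$, using $N_4\oplus N_1$. Hence $V$ is $J$-invariant, and so equals $\operatorname{span}(e_1,\dots,e_k)$ for some $0\le k\le d$. Conversely, each of these subspaces has $\rho=0$.

Therefore $V_-=0$, $\ell=d$ and $U_k=\operatorname{span}(e_1,\dots,e_k)$. The claim follows from (A.15) and Lemma A.1. ∎

### A.9. Proof of Theorem 2.2

We use the theorem of Tutte (1961) and Nash-Williams (1961): a finite multigraph has two edge-disjoint spanning trees if and only if, for every partition of its vertices into $r$ nonempty blocks, at least $2(r-1)$ edges join different blocks.

*The maximisers.* A local trader has $N_i=0$, and an arbitrageur on $\{k,m\}$ has $N_i=\mathbb R(e_k-e_m)$. A maximiser of $\rho$ is spanned by the edge vectors that it contains, since otherwise passing to their span would increase $\rho$. It is therefore the space $V_{\mathcal P}$ of vectors with zero sum on each block of some partition $\mathcal P$. For every partition,
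$$\rho(V_{\mathcal P})=\#\{\text{edges inside blocks}\}-2(d-|\mathcal P|).\tag{A.16}$$

Write $V_+=V_{\mathcal P}$. Refining a block cannot increase $\rho$. By (A.16) and the tree theorem, the subgraph induced on each block has two edge-disjoint spanning trees.

Conversely, suppose that a subgraph has two such trees. Let $V$ consist of the zero-sum vectors supported on its vertices, and put $W=V\cap V_+$. Each tree gives a basis of $V$, and so has at least $\dim V-\dim W$ edge vectors outside $W$. Thus $\rho(V)\ge\rho(W)$. By (1.3), $V+V_+$ is a maximiser, so $V\subseteq V_+$.

Hence $e_k-e_m\in V_+$ exactly when $k$ and $m$ lie in a subgraph with two edge-disjoint spanning trees.

*A lower bound on gaps.* Put $v=e_k-e_m$. A local trader $i$ at venue $k$ has $X_i=x_ie_ke_k^\top$, where $x_i$ is bounded away from zero by Theorem 1.2. Taking $\theta_i=1$ and all other valuations zero gives $p^\epsilon=x_i\Gamma e_k$. Do the same at venue $m$. Since $\Gamma[v]=\langle v,\Gamma e_k\rangle-\langle v,\Gamma e_m\rangle$, we obtain
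$$\Gamma[v]\lesssim\operatorname{gap}^\epsilon(k,m).\tag{A.17}$$
If $v\notin V_+$, then $\Gamma[v]\ge\Gamma^0[v]>0$, and the gap persists.

*An upper bound on gaps.* Let $v\in V_+$. The null space of $A_i+\Lambda_i^0$ in $\mathcal X_i$ is contained in $N_i$, and $g_i\perp N_i$. There is therefore $y_i\in\mathcal X_i$, independent of $\epsilon$ and linear in $\theta_i$, with $\pi_i(A_i+\Lambda_i^0)y_i=g_i$.

Put $R=A_i^\epsilon+\Lambda_i^\epsilon$, $\Delta=R-A_i-\Lambda_i^0$ and $w=X_ig_i-y_i$. Then $0\preceq\Delta\preceq R$, $\|\Delta\|\lesssim\tau$ and $\pi_iRw=-\pi_i\Delta y_i$. The Cauchy–Schwarz inequality gives
$$R[w]=-\langle w,\Delta y_i\rangle\le R[w]^{1/2}\Delta[y_i]^{1/2},$$
so $\Gamma[w]\le R[w]\lesssim\tau$. Using $\Gamma^0v=0$ and (A.12),
$$|\langle v,\Gamma X_ig_i\rangle|\le|\langle v,(\Gamma-\Gamma^0)y_i\rangle|+\Gamma[v]^{1/2}\Gamma[w]^{1/2}\lesssim\tau.$$
Summing over $i$ gives $\operatorname{gap}^\epsilon(k,m)\lesssim\tau$. This proves statement (1).

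*Statement (2).* Here $V_+=\mathbf 1^\perp$, so $\ell\le d-1$. The vectors $e_k-e_m$ span $V_+$. By Theorem 1.5, Lemma A.1 and (A.17), the largest gap is at least a constant multiple of $\tau$, which matches the upper bound.

Moreover, $\ell=0$ means that $\mathbf 1^\perp$ is the only maximiser. By (A.16), this holds exactly when every partition into $r\ge2$ blocks has at least $2(r-1)+1$ crossing edges. By the tree theorem, this is equivalent to the stated property of edge deletions.

*Statement (3).* Put $a_k=e_k-e_0$. The edge vectors form two bases of $\mathbf 1^\perp$, namely $(a_k)_{k\ge1}$ and $(a_k-a_{k-1})_{k\ge1}$. Thus $\rho\le0$, and $\rho(V)=0$ exactly when $V$ contains $\dim V$ vectors from each basis.

Such a $V$ equals $\operatorname{span}\{a_k:k\in T\}$ for some $T\subseteq\{1,\dots,d-1\}$. It contains $a_k-a_{k-1}$ if and only if $k\in T$ and $k-1\in T\cup\{0\}$. Hence the maximisers correspond exactly to the initial segments $T$, and $\ell=d-1$. Statement (2) gives the order $\epsilon^{1/d}$. ∎
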